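# Convexity in Multiple Rotation Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** Rotations that lie in a convex subset of SO(3) have a unique geodesic $L_2$-mean, and it belongs to their convex hull. We identify the corresponding condition for multiple rotation averaging. Call relative rotation measurements on a connected graph *convex* if their quaternion signs can be chosen so that the product around every simple cycle has positive real part.

For the geodesic and quaternion $L_p$ costs with $p\ge2$, we prove that the data are convex if and only if the global minimum is unique, up to a common rotation, for every weighting whose support connects all the frames. The minimum is then the solution of an explicit convex program. For convex data and any cost strictly increasing in each residual, every optimal relative quaternion is a non-negative combination of the estimates obtained along paths. Data are convex whenever every simple cycle closes with an error below $120^\circ$, and this constant is best possible. For the chordal $L_2$ cost, uniqueness can fail even on convex data.

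**Keywords** multiple rotation averaging · convex hull · geodesic distance · quaternion distance · semidefinite relaxation · Perron–Frobenius theorem

## 1 Introduction

This paper concerns the global minimum of the following problem.

**Multiple rotation averaging.** Let $G=(V,E)$ be a connected graph whose $n\ge2$ vertices are coordinate frames. Parallel edges are allowed, but no edge joins a vertex to itself. An edge $e$ directed from $u$ to $v$ carries a measurement $\mathtt R_e$ of $\mathtt R_u\mathtt R_v^{-1}$, and the opposite direction carries the inverse. The *residual* of $e$ is the angular distance $\theta_e=d_\angle(\mathtt R_e,\mathtt R_u\mathtt R_v^{-1})\in[0,\pi]$. Given a loss $f$ and weights $w_e\ge0$, one minimizes

$$\sum_{e\in E}w_e\,f(\theta_e) \tag{1}$$

over the rotations $\mathtt R_v$. The weights are *admissible* if the edges of positive weight connect all of $V$. Uniqueness always means uniqueness up to a common right factor. The geodesic, quaternion and chordal $L_p$ costs correspond to the $p$-th powers of $\theta$, $2\sin(\theta/4)$ and $2\sqrt2\sin(\theta/2)$.

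**The question.** With two frames, (1) is single rotation averaging. Hartley, Trumpf, Dai and Li [8] proved that if the measurements lie in a convex set, then so does every global minimum, for any strictly increasing loss. For the geodesic and quaternion $L_2$ costs the minimum is moreover unique. For many frames their findings are mostly negative: a long cycle has almost optimal solutions in the wrong basin of attraction, and the quaternion signs have to be guessed from a spanning tree.

We ask what it should mean for *relative* measurements to lie in a convex set, and whether the hull and uniqueness theorems then hold. The appropriate condition turns out to be that the spanning-tree rule of [8] gives the same answer, without ties, whichever tree is used.

**New results.** We call such data convex (Definition 1 and Proposition 1) and prove the following.

1. For convex data and any cost strictly increasing in each residual, the optimal relative quaternion of two frames lies in the convex cone generated by the estimates along the paths joining them (Theorem 2). For two frames this is Theorem 5 of [8].
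2. For convex data, the attainable bounds on the residuals form a convex set in the coordinates $\cos(\theta_e/2)$, with an exact semidefinite description (Theorem 2).
3. For the geodesic and quaternion $L_p$ costs with $p\ge2$, the minimum is unique for all admissible weights exactly when the data are convex. It is then found by a convex program (Theorems 3 and 4).
4. Data are convex if every simple cycle closes with error less than $2\pi/3$. They are also convex if every measurement has error less than $\pi/\ell$, where $\ell\le n$ is the length of a longest cycle. Both constants are sharp (Proposition 2).
5. The chordal $L_2$ cost can have more than one global minimum on convex data with three frames (Proposition 4).

These statements are about global minima. Exact measurements on a cycle are convex, so the wrong basins found in [8] remain. Also, convexity constrains every simple cycle, and so it demands small noise when the graph has long cycles. Theorem 4 shows that this is unavoidable if uniqueness is to hold for all admissible weights.

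**Approach and prerequisites.** The main tool is a Perron–Frobenius theorem for Hermitian quaternion matrices, in which positivity of the entries is replaced by positivity of the real parts of the cycle products. Beyond that, the proofs use only quaternion linear algebra [21] and convex duality.

**Structure of the paper.** Section 2 reviews related work and Section 3 introduces convex data. Section 4 treats the quaternion $L_2$ cost. Section 5 derives from it the results for general costs, and Section 6 deals with uniqueness. The Perron–Frobenius theorem is proved in the appendix.

## 2 Previous Work

### 2.1 Global optimality in rotation averaging

The closest results for a single rotation are those of [8] and of Afsari [1]. For several rotations, Govindu [6] proposed a linear quaternion method, and the sign rule was added to it in [8]. Fredriksson and Olsson [4] formed the Lagrangian dual of the quaternion problem with fixed signs and observed experimentally that the duality gap vanishes for moderate noise. Section 4 uses this dual. We prove that the gap vanishes for convex data and that no other choice of signs does better.

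Most guarantees concern the chordal $L_2$ cost. Rosen et al. [11] show that its semidefinite relaxation is exact below a noise level that depends on the instance. Eriksson et al. [3] certify any stationary point whose residuals are below an explicit bound depending on the algebraic connectivity and the maximum degree. On a cycle graph they obtain the bound $\pi/n$, and Moreira et al. [10] solve that case in closed form. On well-connected graphs with equal weights, the bound of [3] allows much larger errors than $\pi/\ell$. Non-tight instances are studied in [2].

For geodesic costs, Wilson, Bindel and Snavely [18] and Wilson and Bindel [17] give spectral conditions for *local* convexity, and [17] notes the lack of global guarantees. We know of no earlier hull theorem for general graphs, and of no earlier necessary and sufficient condition for uniqueness. Errors around cycles have long been used to detect outliers [19].

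### 2.2 Other related research

Sojoudi and Lavaei [15] give conditions on edges and cycles under which relaxations of real and complex quadratic programs are exact. Complex versions of the Perron–Frobenius theorem appear in [12, 16].

Several of our techniques come from elsewhere. The expansion of an inverse matrix over simple paths is a path-sum in the sense of [5]. Kenyon [9] used the real parts of quaternion cycle products in his determinant formula for the vector bundle Laplacian. Our comparison of different signs adapts the ratio induction of Shearer [14] and of Scott and Sokal [13]. The proof of the $2\pi/3$ bound is a form of Zaslavsky's characterization of signed graphs [20].

## 3 Convex Data

### 3.1 Signs, paths and cycles

The quaternions $\mathbb H$ carry the inner product $\langle p,q\rangle=\operatorname{Re}(p\bar q)$, which is invariant under left and right multiplication by unit quaternions. We often use $\operatorname{Re}(pq)=\operatorname{Re}(qp)$.

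A *signing* chooses for each directed edge a unit quaternion $a_e$ representing $\mathtt R_e$, with $\bar a_e$ on the opposite direction. Two signings are *equivalent* if they differ by factors $\sigma_u\sigma_v$ for some vertex signs $\sigma_v=\pm1$. Edge signs have this form exactly when their product around every cycle is $1$. It suffices to check this on the fundamental cycles of one spanning tree.

Paths and cycles are always simple. A single vertex is a path, and two parallel edges form a cycle. For a walk $P=e_1\cdots e_k$ put $a(P)=a_{e_1}\cdots a_{e_k}$. For a cycle $C$, the number $\operatorname{Re}a(C)$ depends neither on the starting point nor on the direction. The *closing error* $\gamma(C)\in[0,\pi]$ is the angle of the product of the measurements around $C$, so that $|\operatorname{Re}a(C)|=\cos(\gamma(C)/2)$.

If unit quaternions $x_v$ represent the rotations $\mathtt R_v$, then for $e:u\to v$ we write

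$$c_e(x)=\langle a_e,x_u\bar x_v\rangle=\operatorname{Re}(\bar x_ua_ex_v),\qquad |c_e(x)|=\cos(\theta_e/2).$$

**Definition 1** A signing is *positive* if $\operatorname{Re}a(C)>0$ for every cycle $C$. The data are *convex* if they have a positive signing.

For two frames, the condition says that the measurements have quaternions with pairwise positive inner products. This is the same as lying in a convex set in the sense of [8]. Convexity is inherited by connected subgraphs.

The sign rule of [8, Section 7.1] propagates $x$ exactly along a spanning tree, then signs each remaining edge so that $c_e(x)>0$. A *tie* occurs if $c_e(x)=0$.

**Proposition 1** *The data are convex if and only if the sign rule has no ties and gives equivalent signings for all spanning trees. In that case every tree gives a positive signing.*

*Proof.* For an edge outside the tree, $c_e(x)$ is the real part of the product around its fundamental cycle. A positive signing therefore agrees with the output of the rule on all fundamental cycles, and is equivalent to it. Conversely, every cycle is fundamental for some spanning tree. □

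Testing convexity in general contains the directed Hamiltonian cycle problem. Indeed, give each arc of a connected directed graph the rotation through $\pi/n$ about a fixed axis. The data are then convex exactly when there is no directed Hamiltonian cycle. Our algorithm does not need such a test, and there are simple sufficient conditions.

### 3.2 Sufficient conditions

**Proposition 2** *The data are convex in each of the following cases.*

1. *Every cycle has $\gamma(C)<2\pi/3$.*
2. *Some rotations $\mathtt R_v$ have $\sum_{e\in C}\theta_e<\pi$ for every cycle $C$. In particular, this holds if all measurement errors are less than $\pi/\ell$, where $\ell$ is the length of a longest cycle.*

*The first bound cannot be weakened to $\gamma(C)\le2\pi/3$. On every graph with a cycle there are non-convex data with errors at most $\pi/\ell$.*

*Proof.* For part 1, sign a spanning tree arbitrarily and add the other edges one at a time. Suppose that the current signing is positive and that $e:u\to v$ is next. Every current path $P$ from $u$ to $v$ has $|\langle a_e,a(P)\rangle|>1/2$. It suffices to show that these inner products all have the same sign.

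Suppose that $P'$ arises from $P$ by replacing one section with an internally disjoint one. The two sections form a cycle, so $\langle a(P),a(P')\rangle>1/2$. If $\langle a_e,a(P)\rangle>1/2$, then the angle between $a_e$ and $a(P')$ in $\mathbb R^4$ is less than $2\pi/3$. Their inner product thus exceeds $-1/2$, and hence exceeds $1/2$.

Any $P$ can be turned into any other path $Q$ from $u$ to $v$ by such replacements. Follow $Q$ from the end of their common initial segment until it next meets $P$, and substitute this section into $P$. Each step lengthens the common initial segment.

For part 2, choose the signs so that $c_e(x)\ge0$. Then $\bar x_ua_ex_v$ lies at spherical distance $\theta_e/2$ from $1$. The product of these quaternions around $C$ is conjugate to $a(C)$, and its distance from $1$ is less than $\pi/2$.

For sharpness, take three parallel measurements through $0$ and $\pm2\pi/3$ about one axis. The product of their three quaternion inner products is $-1/8$ under every signing. Finally, errors of $\pi/\ell$ about one axis along a longest cycle give it closing error $\pi$. □

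### 3.3 The hull of the path estimates

Fix a positive signing. Each path $P$ from $u$ to $v$ provides an estimate $a(P)$ of $x_u\bar x_v$. Let $K_{uv}\subset\mathbb H$ be the convex cone generated by these estimates.

**Definition 2** A *hull vector* is a vector $x$ of unit quaternions with $x_u\bar x_v\in K_{uv}$ for all $u,v$.

Let $\gamma_e<\pi$ be the largest closing error of a cycle through $e:u\to v$, or $0$ if there is none. Every path from $u$ to $v$ either is $e$ or forms a cycle with it, so $\langle a_e,a(P)\rangle\ge\cos(\gamma_e/2)$. When a unit quaternion is a non-negative combination of unit quaternions, the coefficients sum to at least $1$. Every hull vector therefore satisfies

$$c_e(x)\ge\cos(\gamma_e/2)>0. \tag{2}$$

For adjacent frames the generators of $K_{uv}$ lie in an open hemisphere, so the cone represents a weakly convex set in the sense of [8]. For distant frames it can be all of $\mathbb H$.

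## 4 The Quaternion $L_2$ Cost

Let $\mathcal E$ be the compact convex set of positive semidefinite Hermitian quaternion matrices indexed by $V$ with unit diagonal. For $X\in\mathcal E$ and $e:u\to v$ put $c_e(X)=\langle a_e,X_{uv}\rangle$, so that $c_e(xx^*)=c_e(x)$.

Every positive semidefinite matrix is a sum of matrices $zz^*$. The semidefinite cone is self-dual for the pairing $\langle M,X\rangle=\operatorname{Re}\operatorname{tr}(MX)$, and $\langle M,zz^*\rangle=z^*Mz$. We write $M[S]$ for a principal submatrix. Given weights, define

$$A_{uv}=\sum_{e:u\to v}w_ea_e,\qquad\text{so that}\qquad\langle A,X\rangle=2\sum_ew_ec_e(X).$$

For edge signs $\varepsilon$, let $A^\varepsilon$ be the matrix formed in the same way from $\varepsilon_ea_e$. The next lemma is proved in the appendix.

**Lemma 1 (Perron–Frobenius)** *Let the signing and all weights be positive. Let $D$ be a real diagonal matrix such that $M=D-A$ is positive semidefinite and singular.*

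1. *The kernel of $M$ is $y\mathbb H$ for a vector $y$ with no zero entry, and $y_u\bar y_v\in K_{uv}$ for all $u,v$.*
2. *If $\varepsilon$ has product $-1$ around some cycle, then $D-A^\varepsilon$ is positive definite.*
3. *If $y$ has unit entries, then $z^*Mz\ge w_e|\bar y_uz_u-\bar y_vz_v|^2$ for every $z$ and every edge $e:u\to v$.*

The quaternion $L_2$ cost is $2\sum w_e(1-|c_e(x)|)$. The following result finds its minimum, with the absolute values taken into account.

**Proposition 3** *Let the signing and all weights be positive. There is a hull vector $x$ such that every $X\in\mathcal E$ satisfies*

$$\sum_ew_e|c_e(X)|\le\sum_ew_ec_e(x), \tag{3}$$

*with equality only if $X=(\sigma x)(\sigma x)^*$ for some vertex signs $\sigma$. Moreover, for every edge $h:u\to v$,*

$$\sum_ew_e\bigl(c_e(x)-c_e(X)\bigr)\ge\tfrac12w_h\,|X_{uv}-x_u\bar x_v|^2. \tag{4}$$

*Proof.* The problem of maximizing $\langle A,X\rangle$ over $\mathcal E$ is dual to that of minimizing $\operatorname{tr}D$ over real diagonal $D$ with $M=D-A\succeq0$. Both problems are strictly feasible, so they have optimal solutions $X_0$ and $D$ with $\langle M,X_0\rangle=0$. Write $X_0$ as a sum of matrices $zz^*$. Each $z$ lies in the kernel of $M$. By part 1 of Lemma 1, $X_0=xx^*$ for a hull vector $x$ spanning this kernel. Also $\operatorname{tr}D=2\sum w_ec_e(x)$.

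Given $X$, choose $\varepsilon$ with $\varepsilon_ec_e(X)=|c_e(X)|$. Then

$$2\sum_ew_e\bigl(c_e(x)-|c_e(X)|\bigr)=\langle D-A^\varepsilon,X\rangle .$$

If $\varepsilon$ has product $-1$ around some cycle, the right side is positive by part 2. Otherwise $\varepsilon_e=\sigma_u\sigma_v$, and $D-A^\varepsilon=\sigma M\sigma$ is semidefinite with kernel $(\sigma x)\mathbb H$. This proves (3) and its equality case.

Finally, decompose $X$ into matrices $zz^*$ and sum the inequalities of part 3. Since $|X_{uv}|\le1$,

$$\langle M,X\rangle\ge w_h\bigl(2-2\langle X_{uv},x_u\bar x_v\rangle\bigr)\ge w_h|X_{uv}-x_u\bar x_v|^2,$$

which is (4). □

**The linear method.** Govindu's method minimizes $\sum_e|y_u-a_ey_v|^2$ subject to $\|y\|=1$ and then normalizes each entry. As explained in [8], this does not in general minimize the quaternion cost. For convex data it does minimize a reweighted version.

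**Corollary 1** *For convex data signed by the tree rule, the linear method has a solution $y$ that is unique up to a right factor and has no zero entry. Its normalization is the unique global minimum of the quaternion $L_2$ cost with weights $w_e=|y_u||y_v|$.*

*Proof.* The quadratic form has matrix $\Delta-A$, where $\Delta$ is the degree matrix and $A$ has unit weights. Let $\lambda$ be its least eigenvalue, and apply Lemma 1 to $M=\Delta-\lambda I-A$. This gives the first claim.

Let $N=\operatorname{diag}(|y_v|)$. Then $NMN$ is semidefinite, has the form $D-A$ for the stated weights, and annihilates $x=N^{-1}y$. Hence $xx^*$ maximizes $\sum w_ec_e(X)$ over $\mathcal E$, and Proposition 3 applies. □

## 5 The Global Minimum

Proposition 3 holds for all positive weights. This allows us to improve all the residuals simultaneously.

**Theorem 1** *Fix a positive signing. For every $X\in\mathcal E$ there is a hull vector $x$ with*

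$$c_e(x)\ge|c_e(X)|\quad\text{for all }e,$$

*such that either one of these inequalities is strict or $X=(\sigma x)(\sigma x)^*$ for some vertex signs $\sigma$.*

Let $T\subset\mathbb R^E$ be the convex hull of the vectors $|c(X)|=(|c_e(X)|)_e$ for $X\in\mathcal E$. It is compact. Call $t\in T$ *maximal* if no other point of $T$ is at least as large in every coordinate. The theorem follows from a description of these points.

**Lemma 2** *Suppose that $t=\sum_j\tau_j|c(X^j)|$ is maximal, where $X^j\in\mathcal E$, $\tau_j>0$ and $\sum\tau_j=1$. Then there is a single hull vector $x$ such that every $X^j$ has the form $(\sigma^jx)(\sigma^jx)^*$.*

*Proof.* We use induction on the number of vertices. The case of one vertex is trivial.

*Fixing part of the solution.* Separating $T$ from the open set $t+(0,\infty)^E$ gives weights $w\ge0$, not all zero, for which $t$ maximizes $\sum w_et_e$ on $T$. Each $X^j$ then maximizes $\sum w_e|c_e(X)|$ on $\mathcal E$.

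This sum splits over the components of the graph of edges with positive weight. Block diagonal matrices show that all its parts can be maximized at once, so each $X^j$ maximizes every part. Let $U$ be the vertex set of a component with at least one edge. Proposition 3 gives a hull vector $y$ of that component such that, after conjugating each $X^j$ by vertex signs,

$$X^j[U]=yy^*\quad\text{for all }j.$$

These conjugations affect neither the hypothesis nor the conclusion.

*Contraction.* Merge $U$ into a single vertex and delete all edges with both ends in $U$. Write $[v]$ for the image of $v$. Put $y_v=1$ for $v\notin U$, and give each remaining edge $e:u\to v$ the quaternion $a'_e=\bar y_ua_ey_v$.

This signing is positive. Only cycles through the merged vertex need to be checked. Such a cycle comes from a walk $Q$ that leaves $u\in U$, runs outside $U$ and returns to $u'\in U$. The real part of its product is

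$$\operatorname{Re}\bigl(\bar y_ua(Q)y_{u'}\bigr)=\operatorname{Re}\bigl(a(Q)\,y_{u'}\bar y_u\bigr).$$

Now $y_{u'}\bar y_u$ is a non-zero, non-negative combination of products $a(P)$ over paths $P$ from $u'$ to $u$ inside $U$. Each $QP$ is a cycle of $G$, so the expression is positive.

The formula $X_{uv}=y_uX'_{[u][v]}\bar y_v$ maps the set $\mathcal E'$ of the contracted graph bijectively onto $\{X\in\mathcal E:X[U]=yy^*\}$. To see that it is onto, write $X$ as a sum of matrices $zz^*$ and note that the restriction of each $z$ to $U$ must lie in $y\mathbb H$. Under this correspondence $c_e(X)=c'_e(X')$ on the remaining edges, while $c_e(X)$ is constant on the deleted ones. The combination $\sum\tau_j|c'(X'^j)|$ is therefore maximal for the contracted graph.

*Lifting back.* By induction, all the $X'^j$ come from one hull vector $x'$ by changes of vertex signs. All the $X^j$ then come in the same way from $x_v=y_vx'_{[v]}$.

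It remains to check that $x$ is a hull vector. The quaternion $x_u\bar x_v$ is a non-negative combination of terms $y_ua'(P')\bar y_v$, where $P'$ is a path from $[u]$ to $[v]$. If $P'$ avoids the merged vertex, the term is $a(P')$. Otherwise $P'$ visits that vertex once, and the term is

$$a(P_1)\,y_s\bar y_{s'}\,a(P_2).$$

Here $P_1$ runs from $u$ to $s\in U$ and $P_2$ from $s'\in U$ to $v$, and they have no other vertices in $U$. Expanding $y_s\bar y_{s'}$ over paths inside $U$ expresses the term as a non-negative combination of products along paths of $G$ from $u$ to $v$. □

*Proof of Theorem 1.* Among the points $t\in T$ with $t\ge|c(X)|$, choose one with the largest coordinate sum. It is maximal, so Lemma 2 and (2) give $t=c(x)$ for a hull vector $x$. If $t=|c(X)|$, apply the lemma to the combination consisting of $X$ alone. □

**Theorem 2** *Let the data be convex, and fix a positive signing.*

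1. *Let the cost be any function of the residuals that is strictly increasing in each of them. Then every global minimum is represented by a hull vector. In particular, it satisfies $\theta_e\le\gamma_e$ for all $e$.*
2. *Given bounds $\beta_e\in[0,\pi]$, there are rotations with $\theta_e\le\beta_e$ for all $e$ if and only if some $X\in\mathcal E$ has $c_e(X)\ge\cos(\beta_e/2)$ for all $e$. Thus the attainable bounds form a convex set in the coordinates $\cos(\beta_e/2)$.*

*Proof.* Let $z$ represent a global minimum and apply Theorem 1 to $zz^*$. A strict inequality would lower the cost. Hence $zz^*=(\sigma x)(\sigma x)^*$, so $\sigma z$ is a hull vector representing the same rotations as $z$. The residual bound is (2).

In part 2, Theorem 1 turns a suitable $X$ into suitable rotations. Conversely, if $z$ represents suitable rotations, it turns $zz^*$ into a suitable matrix $xx^*$. □

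Part 1 includes the $L_1$, chordal and Huber costs with arbitrary positive weights.

## 6 Uniqueness

### 6.1 A convex program

Call a loss *regular* if $f(\theta)=g(\cos(\theta/2))$, where $g$ is continuously differentiable, convex and strictly decreasing on $[0,1]$. We extend $g$ to negative arguments by its tangent line at $0$, and put $\kappa=-g'(1)\ge0$.

The quaternion $L_2$ loss has $g(c)=2(1-c)$ and $\kappa=2$. The geodesic $L_2$ loss has $g(c)=4\arccos^2c$. Here $g'(c)=-8\alpha/\sin\alpha$ with $\alpha=\arccos c$, which increases with $c$, so this loss is regular with $\kappa=8$. Raising these functions to the power $p/2$ shows that both $L_p$ losses are regular for every $p\ge2$.

**Theorem 3** *Let the data be convex, the loss regular and the weights admissible. Then (1) has a unique global minimum. For a positive signing, the convex function*

$$\Phi(X)=\sum_ew_e\,g(c_e(X)),\qquad X\in\mathcal E, \tag{5}$$

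*has a unique minimizer. It equals $xx^*$, where $x$ represents the global minimum of (1). For all $X\in\mathcal E$ and every edge $h:u\to v$,*

$$\Phi(X)-\Phi(xx^*)\ge\tfrac12\kappa\,w_h\,|X_{uv}-x_u\bar x_v|^2. \tag{6}$$

*Proof.* Delete the edges of weight zero. Let $X$ minimize $\Phi$, and take $x$ from Theorem 1. Since $g$ is strictly decreasing, equality must hold throughout

$$c_e(X)\le|c_e(X)|\le c_e(x).$$

So $X=(\sigma x)(\sigma x)^*$, and $\sigma_u\sigma_vc_e(x)=c_e(x)>0$ forces $\sigma$ to be constant. Every minimizer thus has rank one. The minimizers form a convex set, and the average of two different rank-one members of $\mathcal E$ has rank two. Hence the minimizer is unique.

For a hull vector $z$, the cost (1) equals $\Phi(zz^*)$ by (2). By Theorem 2, every global minimum of (1) is represented by a hull vector $z$. Its cost is at most that of $x$, so $zz^*=xx^*$. This proves uniqueness for (1).

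For (6) we may assume $\kappa>0$. Put $\omega_e=-w_eg'(c_e(x))\ge\kappa w_e$. First-order optimality says that $xx^*$ maximizes $\sum\omega_ec_e(X)$ on $\mathcal E$. It is therefore the matrix supplied by Proposition 3 for the weights $\omega$. Convexity of $g$ gives

$$\Phi(X)-\Phi(xx^*)\ge\sum_e\omega_e\bigl(c_e(x)-c_e(X)\bigr),$$

and (4) completes the proof. □

The resulting algorithm needs no initial estimate.

1. Choose a spanning tree of edges with positive weight, and sign the data by the tree rule.
2. Minimize (5) over $\mathcal E$.
3. Set $x=1$ at the root, and propagate $x_u=(X_{uv}/|X_{uv}|)\,x_v$ along the tree.

**Algorithm 1:** *The global minimum for convex data and a regular loss.*

For the geodesic and quaternion $L_2$ costs, the ellipsoid method [7] carries out step 2 to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. By (6), the error in $X_{uv}$ on a tree edge $h$ is then at most $\sqrt{2\epsilon/(\kappa w_h)}$. This bound does not deteriorate as the closing errors approach $\pi$.

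### 6.2 Convexity is necessary

**Theorem 4** *Fix a regular loss. If (1) has a unique global minimum for all admissible weights, then the data are convex.*

*Proof.* Fix one frame at the identity. By compactness and uniqueness, the minimum depends continuously on the admissible weights.

First, an edge $h:u\to v$ of positive weight cannot have residual $\pi$ at the minimum. If $c_h(x)=0$, replace $x_u$ by $x_u\cos t+a_hx_v\sin t$, so that $c_h=\sin t$. The resulting cost $\varphi(t)$ satisfies

$$\varphi(t)+\varphi(-t)-2\varphi(0)=2g'(0)\,|t|\sum_{e:\,c_e(x)=0}w_e\left|\frac{dc_e}{dt}(0)\right|+o(t).$$

Since $g'(0)<0$, this is negative for small $t\neq0$, a contradiction.

For strictly positive weights we can therefore sign the edges so that all $c_e(x)>0$ at the minimum. The equivalence class of this signing does not depend on the representatives $x_v$. It is locally constant in the weights, and hence constant. Fix a signing in this class. By taking limits, the minimum for any admissible weights has a representative with $c_e(x)\ge0$ for all $e$.

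Let $C$ be a cycle. Give weight $1$ to the edges of a connected spanning subgraph whose only cycle is $C$, and weight $0$ to the rest. The edges of this subgraph outside $C$ can always be fitted exactly. On $C$, the triangle inequality gives $\sum\theta_e\ge\gamma(C)$. Any non-negative residuals with sum $\gamma(C)$ are attainable, by distributing the closing rotation about its axis. Since $f$ is strictly increasing, the minimum has $\sum_{e\in C}\theta_e=\gamma(C)$.

Suppose that $\gamma(C)=\pi$. The same residuals can then be distributed in either sense about the axis. No single residual equals $\pi$, so some partial sum lies strictly between $0$ and $\pi$, and the two solutions differ. This contradicts uniqueness, so $\gamma(C)<\pi$.

As all $c_e(x)\ge0$, the spherical triangle inequality used in Proposition 2 now gives $\operatorname{Re}a(C)\ge\cos(\gamma(C)/2)>0$. The signing is positive. □

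In particular, uniqueness for all admissible weights under one regular loss implies it under every other. The constants of Proposition 2 are also sharp for this uniqueness property.

### 6.3 The chordal $L_2$ cost

The chordal loss has $g(c)=8(1-c^2)$, which is concave. With two frames, convex data still have a unique chordal mean. The mean is a leading eigenvector of $\sum w_ea_ea_e^\top$, with the $a_e$ viewed in $\mathbb R^4$ [8]. The leading eigenvalue is simple, by Perron's theorem applied to the weighted Gram matrix. This does not extend to three frames.

**Proposition 4** *There are convex data on three frames, and positive weights, for which the chordal $L_2$ cost has more than one global minimum.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_4$ be an orthonormal basis of $\mathbb H$, and put $b_i=(\mathbf e_i+\eta\mathbf e_4)/\sqrt{1+\eta^2}$ for $i=1,2,3$. Represent the three frames by $1$, $x$ and $y$. Relative to the first frame, measure $x$ as $b_1$ and as $b_3$, and measure $y$ as $b_2$ and as $b_3$. Measure $x\bar y$ as $1$. Every cycle product has real part of the form $\langle b_i,b_j\rangle$, so the data are convex for $\eta>0$.

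Give the two measurements $b_3$ weight $s\in[\frac12,1]$, and the others weight $1$. The problem is to maximize

$$\langle x,y\rangle^2+\langle x,b_1\rangle^2+\langle y,b_2\rangle^2+s\bigl(\langle x,b_3\rangle^2+\langle y,b_3\rangle^2\bigr).$$

Let $\rho$ be the reflection exchanging $\mathbf e_1$ and $\mathbf e_2$. The objective is invariant under $(x,y)\mapsto(\rho y,\rho x)$. A unique optimum must therefore have $y=\pm\rho x$, where $x$ maximizes

$$H(x)=\langle x,\rho x\rangle^2+2\langle x,b_1\rangle^2+2s\langle x,b_3\rangle^2 .$$

Consider $H$ at $\eta=0$. Put $t=\langle x,\mathbf e_3\rangle^2$ and write $x=\sqrt{1-t}\,z\pm\sqrt t\,\mathbf e_3$, where $z=\sum z_i\mathbf e_i$ is a unit vector orthogonal to $\mathbf e_3$. With $d=(z_1-z_2)^2$,

$$H=\bigl(1-(1-t)d\bigr)^2+2(1-t)z_1^2+2st .$$

At $t=1$ the value is $1+2s$. At $t=0$ all values are below $3$, and $(z_1,z_2)=(\sqrt3/2,1/2)$ gives $9/4$.

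If $d>0$, then $H$ is strictly convex in $t$. If $d=0$ and $t<1$, then $z_1^2\le1/2$, and

$$H\le2(1-t)+(1+2s)t<\max(9/4,\,1+2s).$$

Every maximizer therefore has $t\in\{0,1\}$. Necessarily $t=0$ when $s=1/2$, and $t=1$ when $s=1$.

By compactness, for sufficiently small $\eta>0$ no maximizer has $t=1/2$ for any $s\in[\frac12,1]$, while $t<1/2$ at $s=1/2$ and $t>1/2$ at $s=1$. If the optimum were unique for every $s$, then $t$ would vary continuously with $s$, which is impossible. □

### 6.4 Summary

For convex data, the hull theorem of single rotation averaging extends to every connected graph and every strictly increasing cost. For regular losses, convexity of the data is equivalent to uniqueness under all admissible weights, and Algorithm 1 finds the minimum. Uniqueness can fail for the chordal $L_2$ cost. It can also fail for the geodesic $L_1$ cost, as two distinct measurements of equal weight show. We have not settled uniqueness for the geodesic cost with $1<p<2$, or for the chordal cost when all closing errors are below $2\pi/3$.

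## Appendix – A Perron–Frobenius Theorem for Quaternion Matrices

Although quaternions do not commute, the pivots of a Hermitian quaternion matrix are real. The inverse can therefore be expanded over paths with real coefficients.

**Path expansions.** Let $M=D-A$ with positive weights and, for now, any signing. For $v\in S\subset V$ with $M[S-v]\succ0$, define the pivot

$$p(S,v)=D_v-b\,M[S-v]^{-1}b^*,\qquad b=(A_{vu})_{u\in S-v}.$$

This is a real number. It is the minimum of $z^*M[S]z$ subject to $|z_v|=1$. So $M[S]$ is positive definite, or semidefinite, exactly when the pivot is positive, or non-negative.

**Lemma 3** *If $M[S]\succ0$, then*

$$(M[S]^{-1})_{uv}=\sum_P\lambda_S(P)\,a(P),$$

*where $P$ runs over the paths from $u$ to $v$ inside $S$. If $P$ has vertices $u_0,\dots,u_k$, its coefficient is*

$$\lambda_S(P)=\prod_{e\in P}w_e\;\prod_{i=0}^k\frac1{p\bigl(S\setminus\{u_0,\dots,u_{i-1}\},\,u_i\bigr)}>0. \tag{7}$$

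*Proof.* Order $u$ first, and put $N=M[S-u]$ and $b=(A_{uu'})_{u'\in S-u}$. Then

$$(1,\;bN^{-1})\,M[S]=(p(S,u),\;0).$$

Row $u$ of the inverse is therefore $p(S,u)^{-1}(1,\;bN^{-1})$. This settles the case $v=u$. For $v\ne u$ it gives

$$(M[S]^{-1})_{uv}=\frac1{p(S,u)}\sum_{e:u\to u'\in S-u}w_ea_e\,(N^{-1})_{u'v},$$

and the result follows by induction on $|S|$. □

We need two consequences, both valid when $M[S-v]\succ0$. Substituting the expansion in the definition of the pivot and taking real parts gives

$$p(S,v)=D_v-\sum_{W=ePe'}w_ew_{e'}\,\lambda_{S-v}(P)\operatorname{Re}a(W). \tag{8}$$

Here $e$ leaves $v$, the path $P$ lies in $S-v$, and $e'$ returns to $v$. The walk $W$ is either a cycle or an edge followed by its reverse, in which case $a(W)=1$. For a positive signing, every term of the sum is thus positive.

Next, if $M[S]y=0$, solving for the entries other than $y_v$ gives

$$y_u\bar y_v=|y_v|^2\sum_{Pe}\lambda_{S-v}(P)\,w_e\,a(Pe)\qquad(u\in S-v). \tag{9}$$

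The sum runs over the paths from $u$ to $v$ inside $S$, with $e$ the last edge.

**Proof of Lemma 1.** Now let the signing be positive, and let $M$ be semidefinite and singular.

*Part 1.* Let $S$ be any minimal non-empty set for which $M[S]$ is singular. Let $y$ be a non-zero null vector of $M[S]$, extended by zero outside $S$. By minimality, $y$ has no zero entry in $S$ and (9) applies for every $v\in S$. Since $y^*My=0$ and $M\succeq0$, we have $My=0$.

Suppose that $S\ne V$, and choose $r\notin S$ adjacent to $S$. Row $r$ of $My=0$ gives

$$0=\Bigl|\sum_{e:r\to u\in S}w_ea_ey_u\Bigr|^2=\sum_{e:r\to u\in S}\;\sum_{e':r\to u'\in S}w_ew_{e'}\operatorname{Re}\bigl(a_e\,y_u\bar y_{u'}\,\bar a_{e'}\bigr).$$

The terms with $e=e'$ are positive. Every other term is a non-negative combination of real parts of products around cycles through $r$. This follows from (9) when $u\ne u'$, and is immediate when $u=u'$. The sum is therefore positive, a contradiction.

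Hence $S=V$, and every proper principal submatrix of $M$ is positive definite. A null vector is then determined by any one of its entries, so the kernel is $y\mathbb H$. The cone property is (9).

*Part 2.* Let $p^\varepsilon$ and $\lambda^\varepsilon$ be the pivots and coefficients of $M^\varepsilon=D-A^\varepsilon$. We show by induction on $|S|$ that $p^\varepsilon(S,v)$ is defined and that

$$p^\varepsilon(S,v)\ge p(S,v)\quad\text{for all }v\in S.$$

For $|S|=1$ both sides equal $D_v$. For larger $S$, all pivots of $M$ on proper subsets of $S$ are positive by part 1. The induction hypothesis therefore gives $M^\varepsilon[S-v]\succ0$, and by (7),

$$0<\lambda^\varepsilon_{S-v}(P)\le\lambda_{S-v}(P).$$

In passing from $M$ to $M^\varepsilon$, each term of the sum in (8) is multiplied by a factor in $(0,1]$ and by the product of $\varepsilon$ along $W$. No term increases, which proves the inequality.

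Now take $S=V$ and choose $v$ on a cycle with sign product $-1$. One term becomes negative, so $p^\varepsilon(V,v)>p(V,v)=0$. Thus $M^\varepsilon\succ0$.

*Part 3.* Take $S=V$ in (9). The path consisting of $e$ alone has coefficient $w_e/p(V-v,u)$. The product along every other path from $u$ to $v$ has positive inner product with $a_e$. Consequently

$$1\ge\langle a_e,y_u\bar y_v\rangle\ge\frac{w_e}{p(V-v,u)} .$$

The vector $z'=z-y\,\bar y_vz_v$ vanishes at $v$ and differs from $z$ by a null vector. Hence

$$z^*Mz=z'^*Mz'\ge p(V-v,u)\,|z'_u|^2\ge w_e\,|\bar y_uz_u-\bar y_vz_v|^2 .\qquad\square$$
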